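\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Time-Optimal Control of Multi-Mode Flexible Structures:\\
Analytical Solutions for Harmonic Spectra and a Uniform Bound on the Cost of Flexibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rigid body needs the time $T_r=2\sqrt L$ for a normalized rest-to-rest step $L$. With one undamped mode attached, the minimum time $T$ is still known exactly. We give the analytical solution for any number $N$ of undamped modes with frequencies $1,2,\dots,N$ or $1,3,\dots,2N-1$, the two classical spectra of a uniform rod. For every step size, synthesis takes one scalar inversion, and the switching times come from the zeros of an explicit Chebyshev expression. An alternating Pythagorean identity gives the sharp bounds $T^2-T_r^2\leq4\pi^2N/(N+1)$ and $T^2-T_r^2\leq2\pi^2$, respectively. For two modes, the frequency ratios $2$ and $3$ are the only ones for which five switches always suffice. For an arbitrary finite or infinite spectrum whose frequencies are at least $\gamma$ apart and at least $\gamma$ in size, we prove $T\leq T_r+2\pi/\gamma$, with the best possible constant, and $T^2\leq T_r^2+C/\gamma^2$, with an absolute constant $C$. Under this gap condition the cost of flexibility is thus bounded independently of the step size and of the number of modes.
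\end{abstract}

\section{Introduction}\label{sec:intro}

Few time-optimal control problems have a time-displacement law that can be written down. The double integrator has one, $T_r=2\sqrt L$. So does a double integrator that shares its bounded input with an oscillator of unit frequency:
\begin{equation}\label{eq:onemode}
T^2=T_r^2+2T_s^2,\qquad \sin^2(T/4)=2\sin^2(T_s/4),\qquad 0\leq T_s\leq\pi .
\end{equation}
The optimal control then switches at the midpoint of the maneuver and at distance $T_s/2$ on either side. Keppler~\cite{keppler} proves this by a phase-plane argument and deduces the sharp envelope $T^2\leq T_r^2+2\pi^2$. An equivalent law was obtained earlier by Hegerfeldt~\cite{hegerfeldt} for the transport of a trapped particle.

Shafts, rods and flexible appendages have many modes, and each adds a transcendental condition on the switching times. Whether a low-dimensional inversion survives is left open in~\cite{keppler}. The multi-mode literature provides the odd symmetry of the optimal control and equations for computing its switches~\cite{singh,benasher,pao}. Exact solutions exist for related problems. Korobov and Sklyar~\cite{korobov} treat the simple eigenvalues $0,\pm i,\dots,\pm iN$ through Toeplitz determinants, but a rigid body requires a double eigenvalue at zero. Bennighof and Boucher~\cite{bennighof} treat the untruncated wave equation through traveling waves. Czarkowski et al.~\cite{pwm} use orthogonal polynomials to cancel odd harmonics in pulse-width modulation, where the period is prescribed. We know of no closed-form counterpart of~\eqref{eq:onemode} for $N\geq2$ modes, and of no bound on $T^2-T_r^2$ that is uniform over separated spectra.

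Two questions therefore arise. \emph{Does the analytical solution extend to many modes, and does the cost of flexibility stay bounded as modes are added?} We replace the phase plane by an $L^1$ approximation problem and obtain the following results, all for undamped modes and rest-to-rest maneuvers.

\begin{enumerate}
\item For the spectra $1,2,\dots,N$ and $1,3,\dots,2N-1$ we find the time-optimal control for every $N$ and every $L$ (Theorem~\ref{thm:solution}). One scalar inversion suffices. The case $N=1$ is the main theorem of~\cite{keppler}.

\item For these spectra we derive an alternating Pythagorean identity and the sharp envelope for $T$ (Corollary~\ref{cor:pyth}).

\item For every finite or infinite spectrum with $\omega_1\geq\gamma$ and $\omega_{j+1}-\omega_j\geq\gamma$ we prove $T\leq T_r+2\pi/\gamma$ and $T^2\leq T_r^2+C/\gamma^2$ (Theorem~\ref{thm:uniform}). The constant $2\pi$ is optimal. The constant $C$ is absolute, but we do not determine its best value.

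\item For two modes we show that the switching structure of Theorem~\ref{thm:solution} holds for all steps only at the frequency ratios $2$ and $3$. Every other ratio needs at least seven switches for some steps (Theorem~\ref{thm:two}).
\end{enumerate}

\section{Problem Formulation}\label{sec:problem}

Let $\Omega=\{\omega_1<\omega_2<\cdots\}$ be a finite or infinite set of positive frequencies. After scaling the input and the modal coordinates, the model is
\begin{equation}\label{eq:model}
\ddot y_0=u,\qquad \ddot y_j+\omega_j^2y_j=u\quad(j\geq1),\qquad |u|\leq1 .
\end{equation}

\begin{problem}\label{prob}
Given $L>0$, steer~\eqref{eq:model} in minimum time $T$ from $y_0=-L$, with all other positions and all velocities zero, to the origin.
\end{problem}

We write $h=T/2$ and use the time interval $[-h,h]$. Call a measurable $u$ with $|u|\leq1$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
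\int_{-h}^h u\,d\tau=0,\qquad \int_{-h}^h u\,e^{i\omega_j\tau}\,d\tau=0\quad(j\geq1).
\end{equation}
By variation of constants, these are exactly the rest-to-rest controls, and the step they produce is $-\int_{-h}^h\tau u\,d\tau$. Let $\ell(T)$ be the largest such step, and define the \emph{deficit}
\[
\Delta(T)=T^2/4-\ell(T)\geq0 .
\]
Every smaller positive step is produced in the same time by scaling $u$.

\section{The Switching Function}\label{sec:duality}

In this section $\Omega$ is finite. Let $\mathcal P$ be the space of real sums $p(\tau)=\sum_jc_j\sin\omega_j\tau$, and put $\sigma(\tau)=\tau-p(\tau)$. The next lemma is the classical duality between bounded moment problems and $L^1$ approximation~\cite{krein}, in the form we need.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(i)] $\ell(T)=2\min_{p\in\mathcal P}\int_0^h|\sigma|\,d\tau$. The minimizers are characterized by the \emph{closure conditions}
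\begin{equation}\label{eq:closure}
\int_0^h\sgn\sigma(\tau)\,\sin\omega_j\tau\,d\tau=0\qquad\text{for all }j .
\end{equation}
\item[(ii)] If~\eqref{eq:closure} holds, then $u=-\sgn\sigma$ is the unique time-optimal control for the step $L=\ell(T)$.
\item[(iii)] The map $\ell$ is a continuous, strictly increasing bijection of $[0,\infty)$. The control in (ii) depends continuously on $T>0$ in $L^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $\sigma$ is analytic and not identically zero, so it has finitely many zeros in $[0,h]$. Hence $\int_0^h|\sigma|$ is a differentiable function of $(c_j)$. It is also convex and coercive. Minimizers therefore exist, and~\eqref{eq:closure} says that the gradient vanishes.

Under~\eqref{eq:closure} the odd control $u=-\sgn\sigma$ is admissible. Any admissible $v$ produces the step
\[
-\int_{-h}^h\tau v\,d\tau=-\int_{-h}^h\sigma v\,d\tau\leq\int_{-h}^h|\sigma|\,d\tau ,
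\]
with equality only for $v=u$ a.e. This proves (i) and the uniqueness of the maximizer. A maximizer extended by zero to a longer interval is admissible but not bang-bang, so it is no longer a maximizer. Thus $\ell$ is strictly increasing, and (ii) follows.

Minimizers stay bounded when $h$ ranges over a compact subset of $(0,\infty)$, and their limits are minimizers. This gives both continuity statements for $T>0$. Finally, $\ell(T)\leq T^2/4$, and repeating a maneuver shows that $\ell$ is unbounded.
\end{proof}

Put $X(p)=\int_0^h(p-\tau)_+\,d\tau$. Since $|\sigma|=\tau-p+2(p-\tau)_+$, part (i) reads
\begin{equation}\label{eq:deficit}
\Delta(T)=\max_{p\in\mathcal P}\Bigl(2\int_0^hp\,d\tau-4X(p)\Bigr).
\end{equation}
For an optimal $p$, let $E=\{\tau\in(0,h):\sigma(\tau)<0\}$. On $E$ the control opposes the rigid-body optimum. Then
\begin{equation}\label{eq:E}
\Delta(T)=4\int_E\tau\,d\tau,\qquad \int_E\sin\omega_j\tau\,d\tau=\frac{\sin^2(\omega_jh/2)}{\omega_j}.
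\end{equation}

\section{Candidate Optimal Controls}\label{sec:candidates}

Throughout Sections~\ref{sec:candidates} and~\ref{sec:solution},
\begin{equation}\label{eq:spectra}
\omega_j=1+(j-1)d,\qquad j=1,\dots,N,\qquad d\in\{1,2\}.
\end{equation}
The case $d=1$ describes the first $N$ modes of a uniform free rod pushed at one end. The case $d=2$ describes those of a uniform rod clamped to a base whose acceleration is the input.

In the variable $\xi=\sin^2(d\tau/2)$, the quotient $\sin\omega_j\tau/\sin\tau$ is a polynomial of exact degree $j-1$. Hence
\begin{equation}\label{eq:Pspace}
\mathcal P=\{\sin\tau\cdot P(\xi):\deg P\leq N-1\}.
\end{equation}

\subsection{The Candidate Family}

\begin{definition}\label{def:candidate}
For $T>0$ let $a=\sin^2(T/4)$ and $A=\sin^2(dT/4)$. Define
\[
q_n(\xi)=\prod_{k=1}^n\Bigl(\xi-A\sin^2\frac{k\pi}{2n+2}\Bigr),\qquad
Q=\begin{cases}q_N,&d=1,\\ q_N-a^2q_{N-1},&d=2,\end{cases}
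\]
with $q_0=1$. Let $\xi_1\leq\dots\leq\xi_N$ be the zeros of $Q$, which will be shown to lie in $[0,1]$. Set
\begin{equation}\label{eq:nodes}
\tau_k=\frac2d\arcsin\sqrt{\xi_k},\qquad s(\tau)=\prod_{k=1}^N\sgn(\tau-\tau_k)\quad(\tau>0).
\end{equation}
\end{definition}

We call $T$ \emph{regular} if $A>0$. For regular $T$, put $z=1-2\xi/A$. Then $q_n(\xi)=(-A/4)^nU_n(z)$, where $U_n$ is the Chebyshev polynomial of the second kind. For $d=2$ we have $A=4a(1-a)$, and so
\begin{equation}\label{eq:R}
Q(\xi)=(-A/4)^NR(z),\qquad R=U_N+rU_{N-1},\qquad r=\frac a{1-a}>0 .
\end{equation}

\begin{lemma}\label{lem:zeros}
Let $T$ be regular. The zeros of $Q$ are simple and lie in $(0,1)$. For $0\leq\xi\leq1\leq\eta$,
\begin{equation}\label{eq:growth}
\frac{|Q(\xi)|}{Q(\eta)}\leq
\begin{cases}1,&d=1,\\ |\xi-\xi_N|/(\eta-\xi_N),&d=2.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Let $z$ and $z'$ correspond to $\xi$ and $\eta$. Then $z'\leq-1$ and $z'\leq z\leq1$, so
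\begin{equation}\label{eq:Udom}
|U_n(z)|\leq(-1)^nU_n(z')\qquad(n\geq0).
\end{equation}
This settles $d=1$.

Let $d=2$. At the zeros of $U_{N-1}$ we have $R=U_N$. Hence $R$ has $N$ simple real zeros $z_N<\dots<z_1$, strictly interlaced by those of $U_{N-1}$. Since $R>0$ on $[1,\infty)$, we have $z_1<1$. The value $\xi=1$ corresponds to $z_*=-(r+r^{-1})/2\leq-1$, where
\[
U_n(z_*)=(-1)^n\sum_{i=0}^nr^{n-2i},\qquad\text{so}\qquad R(z_*)=(-1)^Nr^{-N}.
\]
This is the sign of $R$ at $-\infty$, and $z_*$ lies below all zeros of $U_{N-1}$. Therefore $z_*<z_N$, and all $\xi_k$ lie in $(0,1)$.

Since $r=-U_N(z_N)/U_{N-1}(z_N)$, the Christoffel--Darboux formula gives
\[
\frac{R(z)}{z-z_N}=\frac2{U_{N-1}(z_N)}\sum_{n=0}^{N-1}U_n(z_N)U_n(z).
\]
For $n<N$ the point $z_N$ lies below all zeros of $U_n$, so $U_n(z_N)$ has the sign $(-1)^n$. By~\eqref{eq:Udom}, each term of the sum is bounded in modulus by its value at $z'$. This is~\eqref{eq:growth}.
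\end{proof}

\subsection{Simultaneous Closure}

The candidate brings all $N$ modes to rest at once. The orthogonality used in the proof is that of Markov's sign function for $d=1$, and that of a Bernstein--Szeg\H{o} sign function for $d=2$; see~\cite{akhiezer,littmann}.

\begin{lemma}\label{lem:closure}
Let $T$ be regular. Then $\tau_N<h$, and $\int_0^hs(\tau)\sin\omega_j\tau\,d\tau=0$ for $j=1,\dots,N$.
\end{lemma}

\begin{proof}
Let $\theta=\arccos(\cos h)\leq h$. The frequencies are integers, so $\int_\theta^h\sin\omega_j\tau\,d\tau=0$. Replacing $h$ by $\theta$ does not change $a$ or $A$. It therefore suffices to prove that $\tau_N<\theta$ and that $\int_0^\theta s\sin\omega_j\tau\,d\tau=0$.

\emph{Case $d=1$.} Substitute $\sin(\tau/2)=\sin(\theta/2)\sin(\varphi/2)$, which maps $\varphi\in[0,\pi]$ onto $\tau\in[0,\theta]$. The point $\tau_k$ corresponds to $\varphi=k\pi/(N+1)$. Thus $\tau_N<\theta$ and $s=(-1)^N\sgn\sin(N+1)\varphi$. By~\eqref{eq:Pspace}, $\sin\omega_j\tau\,d\tau=S(\varphi)\,d\varphi$ for a sine polynomial $S$ of degree at most $N$. The Fourier series of $s$ contains only multiples of the frequency $N+1$, so the integral vanishes.

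\emph{Case $d=2$, $\theta<\pi/2$.} Here $r<1$. Substitute $\sin\tau=\sin\theta\sin(\varphi/2)$, so that $z=\cos\varphi$. With $x=e^{i\varphi}$, define
\[
\zeta=\cos\tfrac\varphi2+i\cos\theta\sin\tfrac\varphi2=(1-a)e^{-i\varphi/2}(x+r),\qquad
\Theta=(N+\tfrac12)\varphi+\arg\zeta .
\]
Then $|\zeta|=\cos\tau$, and $\Theta$ increases from $0$ to $(N+1)\pi$ on $[0,\pi]$. Moreover,
\[
\cos\tau\,\sin\Theta=(1-a)\bigl(\sin(N+1)\varphi+r\sin N\varphi\bigr)=(1-a)R(\cos\varphi)\sin\varphi .
\]
Hence all $N$ zeros of $R$ correspond to points of $(0,\pi)$. This gives $\tau_N<\theta$ and $s=(-1)^N\sgn\sin\Theta$.

By~\eqref{eq:Pspace}, $\sin\omega_j\tau\,d\tau=S(\varphi)\,d\varphi/\cos\tau$, again with a sine polynomial $S$ of degree at most $N$. For odd $n\geq1$,
\[
\frac{e^{in\Theta}}{\cos\tau}=\frac{x^{nN+(n+1)/2}\,(x+r)^{(n-1)/2}}{(1-a)(1+rx)^{(n+1)/2}} .
\]
The right side is analytic in $|x|<1/r$, has real Taylor coefficients, and vanishes to order at least $N+1$ at $x=0$. So $\sin n\Theta/\cos\tau$ is orthogonal to $S$ on $(0,\pi)$. The series $\sgn\sin\Theta=\frac4\pi\sum_{n\text{ odd}}\sin(n\Theta)/n$ converges boundedly, and the integral vanishes.

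\emph{Case $d=2$, $\theta\geq\pi/2$.} Now $\tau_N<\pi/2\leq\theta$ by Lemma~\ref{lem:zeros}. For every $\theta\in(0,\pi)$ we thus have
\[
\omega_j\int_0^\theta s\sin\omega_j\tau\,d\tau=(-1)^N+2\sum_{k=1}^N(-1)^{N-k}\cos\omega_j\tau_k-\cos\omega_j\theta .
\]
The zeros $\xi_k$ are simple and stay in $(0,1)$, so the right side is real-analytic in $\theta\in(0,\pi)$. It vanishes for $\theta<\pi/2$, hence everywhere.
\end{proof}

\subsection{A Global Certificate}

It remains to find a switching function with the signs of $s$. Interpolation supplies the right zeros. The point of the next lemma is that no further sign changes occur, however long the maneuver is.

\begin{lemma}\label{lem:certificate}
Let $T$ be regular. There is $p\in\mathcal P$ with $\sgn\sigma=s$ a.e.\ on $(0,\infty)$.
\end{lemma}

\begin{proof}
For $0<\tau<\pi/d$ we have
\begin{equation}\label{eq:stieltjes}
\frac\tau{\sin\tau}=\int_{(1,\infty)}\frac{d\mu(\eta)}{\eta-\xi}
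\end{equation}
with a positive measure $\mu$. For $d=1$ and $d=2$, respectively, this follows from the elementary integrals
\[
\frac\tau{\sin\tau}=\int_0^\infty\frac{dv}{\cosh v+\cos\tau},\qquad
\frac\tau{\sin\tau}=\frac2\pi\int_0^1\!\!\int_0^{\pi/2}\frac{d\beta\,dv}{1-v^2\sin^2\beta\,\sin^2\tau}.
\]
Define
\[
P(\xi)=\int\frac{Q(\eta)-Q(\xi)}{Q(\eta)(\eta-\xi)}\,d\mu(\eta).
\]
This is a polynomial of degree at most $N-1$; the integral converges because $\int d\mu/\eta=1$. Then $p=\sin\tau\cdot P(\xi)$ belongs to $\mathcal P$, and
\begin{equation}\label{eq:sigma}
\sigma(\tau)=\sin\tau\int\frac{Q(\xi)}{Q(\eta)}\,\frac{d\mu(\eta)}{\eta-\xi},\qquad0<\tau<\pi/d .
\end{equation}
So $\sgn\sigma=\sgn Q(\xi)=s$ on $(0,\pi/d)$. We must show that $\sigma>0$ beyond $\pi/d$.

If $d=1$, then~\eqref{eq:growth}--\eqref{eq:sigma} give $|\sigma(\tau)|\leq\tau$ on $[0,\pi]$. Since $p$ is odd and $2\pi$-periodic,
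\[
\sigma(2\pi n\pm\tau)=2\pi n\pm\sigma(\tau)\geq\pi\qquad(n\geq1,\ 0\leq\tau\leq\pi).
\]

Let $d=2$ and $0<\tau<\pi/2$. If $\xi\geq\xi_N$, then~\eqref{eq:growth} gives $0\leq\sigma\leq\tau$, so $0\leq p\leq\pi/2$. If $\xi<\xi_N$, then~\eqref{eq:growth} gives $|Q(\xi)|/Q(\eta)\leq(1-\xi)/(\eta-1)$, and hence
\[
|\sigma(\tau)|\leq\sin\tau\int\Bigl(\frac1{\eta-1}-\frac1{\eta-\xi}\Bigr)d\mu(\eta)=\frac\pi2\sin\tau-\tau .
\]
Here we used~\eqref{eq:stieltjes} and its limit as $\tau\to\pi/2$. In both cases $|p|\leq\pi/2$. The symmetries $p(\pi-\tau)=p(\tau)=-p(\pi+\tau)$ extend this bound to all $\tau$. Thus $\sigma>0$ for $\tau>\pi/2$.
\end{proof}

\section{The Analytical Solution}\label{sec:solution}

\begin{theorem}\label{thm:solution}
Consider Problem~\ref{prob} with one of the spectra~\eqref{eq:spectra} and any $N\geq1$. Let $\tau_k=\tau_k(T)$ be given by Definition~\ref{def:candidate}. In particular,
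\[
\tau_k=2\arcsin\Bigl(\bigl|\sin\tfrac T4\bigr|\,\sin\frac{k\pi}{2N+2}\Bigr)\qquad\text{for }d=1 .
\]
\begin{enumerate}
\item[(i)] \emph{Time-displacement law.} The largest step achievable in time $T$ is
\begin{equation}\label{eq:law}
\ell(T)=\frac{T^2}4-2\sum_{k=1}^N(-1)^{N-k}\tau_k(T)^2 .
\end{equation}
\item[(ii)] \emph{Synthesis.} For every $L>0$, the minimum time is the unique solution $T$ of $\ell(T)=L$. The unique time-optimal control is
\begin{equation}\label{eq:control}
u^*(\tau)=-\sgn(\tau)\prod_{k=1}^N\sgn\bigl(|\tau|-\tau_k\bigr),\qquad|\tau|\leq T/2 .
\end{equation}
\item[(iii)] \emph{Switches.} The control has one switch if $T\in4\pi\mathbb Z$. It has three if $d=2$ and $T\in2\pi+4\pi\mathbb Z$. In all other cases it has exactly $2N+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For regular $T$, Lemmas~\ref{lem:closure} and~\ref{lem:certificate} provide a $\sigma$ that has the sign $s$ and satisfies~\eqref{eq:closure}. By Lemma~\ref{lem:zeros} the $\tau_k$ are distinct and positive.

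There are two non-regular cases. If $T\in4\pi\mathbb Z$, all $\tau_k$ vanish, and $\sigma=\tau$ satisfies~\eqref{eq:closure}. If $d=2$ and $T\in2\pi+4\pi\mathbb Z$, then $Q=\xi^{N-1}(\xi-1)$. So $\tau_N=\pi/2$ and the other $\tau_k$ vanish. The function $\sigma=\tau-\frac\pi2\sin\tau$ has the sign $s$, and for odd $\omega$,
\[
\omega\int_0^hs\sin\omega\tau\,d\tau=-1+2\cos(\omega\pi/2)-\cos\omega h=0 .
\]

In every case Lemma~\ref{lem:dual} applies and gives (ii) and (iii). Evaluating $\ell(T)=2\int_0^h\tau s(\tau)\,d\tau$ gives~\eqref{eq:law}.
\end{proof}

For $N=1$ both spectra give~\eqref{eq:onemode}, with $T_s=2\tau_1$.

\section{The Flexibility Penalty}\label{sec:penalty}

From here on, whenever a step $L$ is given, $T$ is its minimum time and $T_r=2\sqrt L$.

\subsection{The Alternating Pythagorean Identity}

\begin{corollary}\label{cor:pyth}
For the spectra~\eqref{eq:spectra}, with $T_k=2\tau_k$,
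\begin{equation}\label{eq:pyth}
T^2=T_r^2+2\bigl(T_N^2-T_{N-1}^2+\dots+(-1)^{N-1}T_1^2\bigr).
\end{equation}
Moreover,
\begin{equation}\label{eq:envelope}
0\leq T^2-T_r^2\leq
\begin{cases}4\pi^2N/(N+1),&d=1,\\ 2\pi^2,&d=2.\end{cases}
\end{equation}
The lower bound is attained exactly when $T\in4\pi\mathbb Z$, and the upper bound exactly when $T\in2\pi+4\pi\mathbb Z$.
\end{corollary}

\begin{proof}
Identity~\eqref{eq:pyth} is~\eqref{eq:law} multiplied by $4$. The alternating sum is positive unless all $\tau_k$ vanish, that is, unless $a=0$.

For $d=2$ the sum is at most $T_N^2\leq\pi^2$, and both inequalities are equalities exactly when $a=1$.

For $d=1$, recall that $\arcsin^2\sqrt x$ has positive Taylor coefficients in every degree $n\geq1$. Also $\sum_k(-1)^{N-k}\sin^{2n}\frac{k\pi}{2N+2}>0$ for each such $n$. So the alternating sum is strictly increasing in $a\in[0,1]$. At $a=1$ we have $T_k=2k\pi/(N+1)$, and $2\sum_k(-1)^{N-k}k^2=N(N+1)$ gives the stated value.
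\end{proof}

\subsection{Separated Spectra}\label{sec:separated}

We now drop~\eqref{eq:spectra}. Call $\Omega$ \emph{$\gamma$-separated} if $\omega_1\geq\gamma$ and $\omega_{j+1}-\omega_j\geq\gamma$ for all $j$. In the three lemmas below, $\Omega$ is finite and $1$-separated. The letter $C$ denotes absolute constants, which may change from line to line.

We use two inequalities of Ingham~\cite{ingham36}; see also~\cite{jaming}. Let $\Lambda\subset\mathbb R$ be a finite set with mutual distances at least $1$, and let $I$ be an interval. Then
\begin{align}
\max_\lambda|a_\lambda|&\leq C\int_I\Bigl|\sum_{\lambda\in\Lambda}a_\lambda e^{i\lambda\tau}\Bigr|\,d\tau&&\text{if }|I|=4\pi,\label{eq:I1}\\
\sum_{\lambda\in\Lambda}\Bigl|\int_Ig\,e^{-i\lambda\tau}\,d\tau\Bigr|^2&\leq C|I|\int_I|g|^2\,d\tau&&\text{if }|I|\geq1 .\label{eq:I2}
\end{align}
The second is the dual form of Ingham's upper $L^2$ bound.

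The first lemma constructs a nonnegative input shaper~\cite{singer} whose length does not depend on the number of modes. The device of rounding the frequencies to integers goes back to Ingham~\cite{ingham50}. For the related question of sign changes on intervals of length $2\pi/\gamma$, see~\cite[Remark~3.2]{haraux}.

\begin{lemma}\label{lem:kernel}
There is an even probability density $\rho$ on $[-\pi,\pi]$ with $\int\rho\,e^{i\omega_j\tau}\,d\tau=0$ for all $j$.
\end{lemma}

\begin{proof}
Let $n_j=\lfloor\omega_j\rfloor$, so that $1\leq n_1\leq\omega_1<n_2\leq\omega_2<\cdots$. Expand in partial fractions:
\[
B(z)=\prod_j\frac{1-z^2/\omega_j^2}{1-z^2/n_j^2}=b_0+\sum_{j\geq1}\frac{b_j}{1-z^2/n_j^2}.
\]
Here $b_0=\prod_jn_j^2/\omega_j^2>0$. By the interlacing,
\[
b_j=\Bigl(1-\frac{n_j^2}{\omega_j^2}\Bigr)\prod_{k\neq j}\frac{1-n_j^2/\omega_k^2}{1-n_j^2/n_k^2}\geq0 .
\]
Also $\sum_{j\geq0}b_j=B(0)=1$. Hence
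\[
\rho(\tau)=\frac1{2\pi}\Bigl(1-\sum_{j\geq1}(-1)^{n_j}b_j\cos n_j\tau\Bigr),\qquad|\tau|\leq\pi,
\]
is a probability density. Direct integration shows that its Fourier transform is $B(z)\sin(\pi z)/(\pi z)$. If $\omega_j$ is not an integer, then $B(\omega_j)=0$. If it is, then $B$ is regular at $\omega_j$ and the sine vanishes.
\end{proof}

By~\eqref{eq:deficit}, a bound on the deficit requires control of $p=\sum_jc_j\sin\omega_j\tau$ through the one-sided quantity $X=X(p)$.

\begin{lemma}\label{lem:coeff}
For $p\in\mathcal P$ and $8\pi\leq Y\leq h$,
\[
\int_{2\pi}^{Y-2\pi}|p|\,d\tau\leq Y^2+2X,\qquad\max_j|c_j|\leq C\Bigl(Y+\frac XY\Bigr).
\]
\end{lemma}

\begin{proof}
The function $w=\mathbf 1_{[\pi,Y-\pi]}*\rho$ takes values in $[0,1]$, vanishes outside $[0,Y]$, and equals $1$ on $[2\pi,Y-2\pi]$. Since $\int wp=0$, we have $\int w|p|=2\int wp_+\leq Y^2+2X$. The interval $[2\pi,Y-2\pi]$ contains at least $Y/(16\pi)$ non-overlapping intervals of length $4\pi$. Apply~\eqref{eq:I1} on each of them and add.
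\end{proof}

Bounded coefficients are not enough, because $\sum_j1/\omega_j$ may grow like $\log N$. The next lemma gains a power, and it is the main step. The idea is that a sum which is nearly bounded above on the positive axis can only have negative spikes there. Their contributions to a self-convolution all have one sign, while oddness forces these contributions to cancel.

\begin{lemma}\label{lem:decay}
For $p\in\mathcal P$, $h\geq60$ and $1\leq M\leq h^2$,
\[
\sum_{\omega_j\leq M}|c_j|\leq CM^{23/24}(1+X).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:coeff} with $Y=8\pi$ gives $|c_j|\leq C(1+X)$. We may therefore assume that $W=M^{1/8}\geq8$. Note that $20W\leq20h^{1/4}\leq h$.

\emph{Smoothing.} Let $\kappa$ be the triangular probability density on $[-1/M,1/M]$, and put
\[
f=\frac{\kappa*p}{1+X}=\sum_{\lambda\in\Omega\cup(-\Omega)}f_\lambda e^{i\lambda\tau}.
\]
The function $f$ is real and odd. The Fourier transform of $\kappa$ is $\bigl(\sin(\lambda/2M)/(\lambda/2M)\bigr)^2$, which exceeds $0.9$ for $|\lambda|\leq M$. Hence
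\[
|f_\lambda|\leq C,\qquad\sum_\lambda|f_\lambda|\leq CM,
\]
and it suffices to prove $\sum_{|\lambda|\leq M}|f_\lambda|\leq CM^{23/24}$.

Let $J=[W,18W]$ and $F=|f|\mathbf 1_J$. Let $\nu$ be the function $\kappa*(p-\tau)_+/(1+X)$ on $J$, and zero elsewhere. By the definition of $X$ and by Lemma~\ref{lem:coeff} with $Y=20W$,
\begin{equation}\label{eq:fbounds}
f_+\leq18W+\nu\ \text{ on }J,\qquad\|\nu\|_1\leq1,\qquad\|F\|_1\leq CW^2 .
\end{equation}

Fix a smooth probability density $w$ supported in $[0,1]$, and put $w_b(\tau)=W^{-1}w(\tau/W-b)$. Repeated integration by parts gives
\begin{equation}\label{eq:window}
\Bigl|\int w_b\,e^{i\lambda\tau}\,d\tau\Bigr|\leq CW^{-24}=CM^{-3}\qquad(|\lambda|\geq1).
\end{equation}
For $b\in\{1,5\}$ set $F_b=w_bF$ and $\nu_b=w_b\nu$. Then $\|F_b\|_1\leq CW$ and $\|\nu_b\|_1\leq C/W$. We write $g^\sharp(\tau)=g(\tau)+g(-\tau)$.

\emph{Double convolution.} For fixed $t$, the trigonometric sum
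\[
\tau\mapsto f(\tau)\bigl[f(t-\tau)+f(t+\tau)\bigr]
\]
is odd, so it has no constant term. Its other frequencies have modulus at least $1$, and the moduli of its coefficients sum to at most $CM^2$. By~\eqref{eq:window}, its integral against $w_b$ is bounded by $C$.

Let $t\in I_b=[(b+2)W,(17-b)W]$. Then $\tau$ and $t\pm\tau$ lie in $J$ for all $\tau$ in the support of $w_b$. Apply the inequality $|xy|\leq xy+2x_+|y|+2|x|y_+$ with $x=f(\tau)$ and $y=f(t\pm\tau)$. Integrating against $w_b$, adding the two signs and using~\eqref{eq:fbounds}, we obtain
\begin{equation}\label{eq:double}
F_b^\sharp*F\leq CW^2+2D_b\ \text{ on }I_b,\qquad D_b=\nu_b^\sharp*F+F_b^\sharp*\nu,\qquad\|D_b\|_1\leq CW .
\end{equation}

\emph{Triple convolution.} Let $K=[9W,10W]$. For $t\in K$ and $\tau$ in the support of $F_5$, the point $t-\tau$ lies in $I_1$. So~\eqref{eq:double} with $b=1$ gives, on $K$,
\[
F_5*F_1*F\leq CW^3+2\nu_1^\sharp*(F_5*F)+2(F_1^\sharp*F_5)*\nu .
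\]
In the middle term, $F_5*F$ is evaluated only on $[7W,12W]=I_5$. By~\eqref{eq:double} that term is at most $CW+4\nu_1^\sharp*D_5$.

In the last term, $F_1^\sharp*F_5$ is supported in $[3W,8W]\subset I_1$, and $F_5\leq CF/W$. By~\eqref{eq:double} that term is at most $CW+CW^{-1}D_1*\nu$.

Both $\nu_1^\sharp*D_5$ and $W^{-1}D_1*\nu$ have $L^1$ norm at most $C$. Hence, for some $H\geq0$,
\begin{equation}\label{eq:triple}
F_5*F_1*F\leq CW^3+H\ \text{ on }K,\qquad\|H\|_1\leq C .
\end{equation}

\emph{Coefficients.} Let $\Phi=(w_5f)*(w_1f)*f$. By~\eqref{eq:window}, $\Phi$ is a trigonometric sum with coefficients $f_\lambda\bigl(f_\lambda+O(M^{-2})\bigr)^2$. A second use of~\eqref{eq:window} gives
\[
\int w_9\,\Phi\,e^{-i\lambda t}\,dt=f_\lambda^3+O(M^{-2}).
\]
In the convolution defining $\Phi$ on $K$, the last factor is evaluated only on $[W,4W]\subset J$. So $|\Phi|\leq F_5*F_1*F$ on $K$. By~\eqref{eq:triple} we can write $\Phi=\Phi_1+\Phi_2$ on $K$, with $|\Phi_1|\leq CW^3$ and $|\Phi_2|\leq H$.

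The part $\Phi_2$ contributes at most $C/W$ to each of the integrals above. By~\eqref{eq:I2}, the contributions of $\Phi_1$ form a sequence of $\ell^2$ norm at most $CW^3$. At most $2M$ frequencies satisfy $|\lambda|\leq M$, so
\[
\sum_{|\lambda|\leq M}|f_\lambda|^3\leq C\bigl(M/W+M^{1/2}W^3+1\bigr)\leq CM^{7/8}.
\]
H\"older's inequality now gives $\sum_{|\lambda|\leq M}|f_\lambda|\leq CM^{2/3+7/24}=CM^{23/24}$.
\end{proof}

\subsection{Maneuver-Time Bounds for Any Number of Modes}

\begin{theorem}\label{thm:uniform}
There is an absolute constant $C_*$ with the following property. For every finite or infinite $\gamma$-separated spectrum and every $L>0$, the minimum time in Problem~\ref{prob} satisfies
\[
T_r\leq T\leq\min\Bigl\{T_r+\frac{2\pi}\gamma,\ \sqrt{T_r^2+\frac{C_*}{\gamma^2}}\Bigr\}.
\]
The constant $2\pi$ cannot be decreased, and necessarily $C_*\geq4\pi^2$.
\end{theorem}

\begin{proof}
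The lower bound is the rigid-body minimum. Rescaling time, we may take $\gamma=1$. We may also take $\Omega$ finite. Indeed, a weak-$*$ limit point of controls for the finite truncations, all with the same duration and step, satisfies every condition in~\eqref{eq:admissible} and produces that step.

\emph{First bound.} Convolve the rigid-body optimal control with the density $\rho$ of Lemma~\ref{lem:kernel}. The result is admissible, produces the step $L$, and lasts $T_r+2\pi$.

\emph{Second bound.} We must bound $\Delta$ by an absolute constant. Since $\Delta\leq h^2$, we may assume $h\geq h_0$ for an absolute $h_0$ fixed below. By~\eqref{eq:deficit} it suffices to prove
\begin{equation}\label{eq:goal}
\int_0^hp\,d\tau\leq C+2X\qquad\text{for all }p\in\mathcal P .
\end{equation}
Let $\chi$ be the continuous trapezoidal function that vanishes outside $[0,h]$ and equals $1$ on $[1/h,h-1/h]$. Then
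\[
\int_0^h(1-\chi)p\,d\tau\leq\int_0^h(1-\chi)\tau\,d\tau+X=\tfrac12+X .
\]
Integrating by parts once or twice gives
\[
\int\chi p\,d\tau\leq\sum_j|c_j|\min\Bigl\{\frac2{\omega_j},\frac{4h}{\omega_j^2}\Bigr\}.
\]
Take $M_0\geq1$ and $Y\geq8\pi$, and assume $h\geq\max\{60,M_0,Y\}$. Split the sum into three ranges. For $\omega_j\leq M_0$, use Lemma~\ref{lem:coeff}. For $M_0<\omega_j\leq h^2$, use Lemma~\ref{lem:decay} on dyadic blocks. For $\omega_j>h^2$, use $|c_j|\leq C(1+X)$. This yields
\[
\int\chi p\,d\tau\leq CM_0\Bigl(Y+\frac XY\Bigr)+CM_0^{-1/24}(1+X)+\frac Ch(1+X).
\]
Choose first $M_0$, then $Y$, then $h_0$, so large that the total coefficient of $X$ is at most $1$. All three choices are absolute, and~\eqref{eq:goal} follows.

\emph{Sharpness.} For $\Omega=\{1,\dots,N\}$, Corollary~\ref{cor:pyth} gives $T_r=2\pi/\sqrt{N+1}$ at $T=2\pi$. As $N\to\infty$, we get $T-T_r\to2\pi$ and $T^2-T_r^2\to4\pi^2$.
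\end{proof}

Thus $T-T_r\leq C_*/(4\gamma^2\sqrt L)$. The excess time tends to zero for large steps, at a rate that does not depend on the number of modes.

\begin{remark}
A lower bound on the frequencies alone would not suffice for the second bound. By~\eqref{eq:E}, the function $\lambda\mapsto\int_E\sin\lambda\tau\,d\tau$ has Lipschitz constant at most $\Delta/4$. For two modes this gives
\[
\Bigl|\frac{\sin^2(\omega_1h/2)}{\omega_1}-\frac{\sin^2(\omega_2h/2)}{\omega_2}\Bigr|\leq\frac{\omega_2-\omega_1}4\,\Delta .
\]
The mean square of the left side over $h\in(0,\infty)$ is at least $1/(8\omega_1^2)$. Therefore $\sup_L(T^2-T_r^2)\geq4\sqrt2/\bigl(\omega_1(\omega_2-\omega_1)\bigr)$, which is unbounded as $\omega_2\to\omega_1$.
\end{remark}

\section{Limits of the Switching Structure}\label{sec:two}

In Theorem~\ref{thm:solution} each mode adds at most one pair of switches. For two modes, this property singles out the spectra~\eqref{eq:spectra}.

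\begin{theorem}\label{thm:two}
Let $\Omega=\{1,\omega\}$ with $\omega>1$. The time-optimal control has at most five switches for every $L>0$ if and only if $\omega\in\{2,3\}$. For every other $\omega$, there are arbitrarily large steps whose time-optimal control has at least seven switches.
\end{theorem}

\begin{proof}
The ratios $2$ and $3$ are covered by Theorem~\ref{thm:solution}. Let $\omega\notin\{2,3\}$. The optimal control is odd, so its number of switches is odd. Suppose that this number is at most five for all large $h$.

For an optimal $p$, \eqref{eq:deficit} and $\Delta\geq0$ give $X\leq\frac12\int_0^hp\,d\tau\leq|c_1|+|c_2|$. Apply Lemma~\ref{lem:coeff}, after rescaling time, with a large fixed $Y$. It shows that $c_1$ and $c_2$ are bounded for large $h$, by a constant depending only on $\omega$. So for large $h$ we have $\sigma>0$ on $[h,\infty)$, and $\sigma$ changes sign at most twice on $(0,h)$.

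Up to finitely many points, $E$ is therefore an interval $(m-\delta,m+\delta)$ with $0\leq\delta\leq m$, and $\sigma\geq0$ on the rest of $(0,\infty)$. The closure conditions in~\eqref{eq:E} become
\begin{equation}\label{eq:twoclosure}
2\sin m\sin\delta=\sin^2(h/2),\qquad2\sin\omega m\sin\omega\delta=\sin^2(\omega h/2).
\end{equation}

\emph{Non-integer $\omega$.} Take $h=2\pi n$ with $n$ large and $n\omega\notin\mathbb Z$. Then $\sin m\sin\delta=0$ and $\sin\omega m\sin\omega\delta>0$. In particular, $\delta>0$.

For $\tau\geq0$, the values of $p$ at the four points $\tau$, $\tau+\pi$, $\tau+\pi/\omega$ and $\tau+\pi+\pi/\omega$ sum to zero. So $\sigma$ is positive at one of them. This forces $\delta<\pi$, and hence $m$ is a positive multiple of $\pi$. Consequently
\[
S(x)=\sigma(m+x)+\sigma(m-x)=2m-2c_2\sin\omega m\,\cos\omega x .
\]
We have $S\leq0$ on $[0,\delta]$. This implies $c_2\sin\omega m>0$, $\omega\delta<\pi/2$ and $S(0)<S(\delta)\leq0$.

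It follows that $\sin\omega\delta>0$, and so $\sin\omega m>0$. Since $\omega m>\pi$, we get $\omega m>2\pi$. Thus $x=2\pi/\omega$ lies in $(\delta,m)$, and $\sigma(m\pm x)\geq0$. But $S(x)=S(0)<0$, a contradiction.

\emph{Integer $\omega\geq4$.} Take $h=2\pi n+\theta$, with $n$ large and fixed and $0<\theta\leq3\pi/\omega$. By~\eqref{eq:twoclosure}, $\sin m\sin\delta>0$. By Lemma~\ref{lem:dual}(iii), $m$ and $\delta$ are continuous in $\theta$. Also $\delta\to0$ as $\theta\to0$, because $E$ is empty at $\theta=0$. So $0<\delta<\pi$ throughout, and $m$ stays in one interval on which the sine is positive.

Dividing the two equations in~\eqref{eq:twoclosure} shows that $\sin\omega m/\sin m\to\omega$ as $\theta\to0$. Since $|\sin\omega m|<\omega|\sin m|$ off $\pi\mathbb Z$, the point $m$ tends to an endpoint $k\pi$ of that interval. Put $m'=|m-k\pi|$. Then $\sin m'=\sin m$ and $\sin\omega m'=\pm\sin\omega m$ with a fixed sign. The sign is $+$ because the limit above is positive. So $(m',\delta)$ is a continuous solution of~\eqref{eq:twoclosure} with positive coordinates that starts at $(0,0)$.

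Since $\sin\omega m'\sin\omega\delta\geq0$, this path can leave the square $[0,\pi/\omega]^2$ only through the corner $(\pi/\omega,\pi/\omega)$. At that corner the second equation forces $\theta=2\pi/\omega$. The first then reads $2\sin^2(\pi/\omega)=\sin^2(\pi/\omega)$, which is false. Hence the path stays in the square.

At $\theta=3\pi/\omega$ the second equation reads $\sin\omega m'\sin\omega\delta=\frac12$, so both sines are at least $\frac12$. With $x=\pi/(6\omega)\leq\pi/24$, this means $m',\delta\leq5x$. The first equation then gives $\sin9x\leq\sqrt2\sin5x$. However, $\sin9x/\sin5x$ is decreasing on $(0,\pi/24]$, since $y\cot y$ decreases on $(0,\pi)$. Its value at $\pi/24$ exceeds $1.5$. This is a contradiction.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The reduction to one scalar inversion does not depend on having a single mode. For the harmonic and odd-harmonic spectra, one polynomial solves all closure conditions together and yields the optimal control for every step (Theorem~\ref{thm:solution}). The worst case of $T^2-T_r^2$ is less than twice its one-mode value for the first spectrum, and equal to it for the second (Corollary~\ref{cor:pyth}). For two modes, no other frequency ratio retains the five-switch structure (Theorem~\ref{thm:two}).

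The boundedness of the cost extends much further than the formula. It holds for every $\gamma$-separated spectrum, finite or infinite, with constants that depend only on $\gamma$ (Theorem~\ref{thm:uniform}). For design, this means that a lower bound on the first frequency and on the modal spacing already guarantees a maneuver time, whatever the number of modes.

We have not obtained a closed form for general spectra. The best value of $C_*$ is also open, as is the classification of the spectra with $N\geq3$ for which $2N+1$ switches always suffice.

\end{document}
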